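# Worthless Moments in Robust Selling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller knows the first $N$ moments of a buyer's valuation and maximizes his worst-case revenue over distributions on $[0,\infty)$. We ask how often one more moment is of no use to him. Fix an atomless true distribution with moments of all orders. A moment is *worthless* if learning it leaves the revenue guarantee unchanged, and *slack* if its constraint does not even bind. We show that slack moments are counted by the zeros of orthogonal polynomials that lie above the seller's prices. If the true distribution has a positive density on $[a,b]$, no mass elsewhere and a unique monopoly price $p$, slack moments occur with limiting frequency
$$\frac1\pi\arccos\sqrt{\frac{p-a}{b-a}}.$$
If it has a positive density on a half-line, worthless moments have limiting frequency one half. When the moments are algebraic numbers, every worthless moment is slack, so a quarter of the moments of the uniform distribution on $[0,1]$ are worthless. Finally, the guarantee converges to the Bayesian revenue if and only if the moments determine the distribution. When they do not, valuable and worthless moments eventually alternate.

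*JEL Code*: C72, D42, D82.
*Keywords*: Robust mechanism design, Moment conditions, Value of information, Orthogonal polynomials, Arcsine law.

## 1 Introduction and related literature

Robust mechanism design replaces the seller's prior with a few features of it that he can hope to learn. Carrasco et al. (2018) take these features to be the first $N$ moments of the buyer's valuation, and they solve the first cases. Their findings form a curious sequence. The first moment guarantees the seller nothing. The second always helps him. The third helps for some parameter values and is useless for others.

We study how this sequence continues. Fix a true distribution of valuations, assumed throughout to be atomless and to have moments of all orders. Reveal its moments to the seller one at a time. How often does the next moment leave his revenue guarantee exactly where it was?

One might expect useless moments to be an accident of low orders. Instead they typically keep occurring, at a frequency that we compute. Our count concerns *slack* moments, those whose constraint does not bind at the worst-case distribution. Every slack moment is worthless, and the converse can fail only in a knife-edge case. We obtain three sets of results.

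First, Nature's equilibrium distribution is unique for every $N\ge2$. Its demand curve is a staircase cut off by an iso-revenue hyperbola, and the $N$-th moment is valuable exactly when this staircase uses all of its $N$ degrees of freedom.

Second, we relate slack moments to Gauss quadrature. Take any interval containing the monopoly prices of Nature's distributions up to order $N$. The number of slack moments below order $N$ is at least the number of nodes of the $\lfloor N/2\rfloor$-point Gauss rule above this interval, and at most the number in or above it. This yields limit laws.

- Suppose the true distribution has a positive density on a bounded interval, which is its support, and a unique monopoly price. Then the frequency of slack moments depends only on the relative position of that price in the interval, through an arcsine law.
- Suppose it has a positive density on a half-line. Then half of all moments are worthless, whatever the shape of the density.
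- Suppose its moments are algebraic numbers. Then the knife-edge case never occurs. For the uniform distribution on $[0,1]$, the limiting share of worthless moments is therefore exactly one quarter.

Third, the pattern of worthless moments reveals whether the seller will approach the Bayesian revenue. He does so if and only if the moments determine the distribution. When zero lies in the support, this happens if and only if valuable moments of both parities keep occurring. For a lognormal distribution, all moments of one parity are eventually worthless and a positive revenue gap remains forever.

Two qualifications apply. Worthlessness is a statement about the margin: a moment that is useless when it arrives is still part of the seller's later information. Also, as in the main model of Carrasco et al. (2018), the seller knows no upper bound on valuations, even if the true distribution has one.

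### Related literature

Maxmin monopoly pricing is studied by Bergemann and Schlag (2011) for a neighborhood of a reference distribution. We use the model of Carrasco et al. (2018), their equilibrium existence result and their polynomial description of optimal transfers. They observe that the third moment may be slack. They also suggest that Nature's distribution could be built one moment at a time, and Proposition 1 gives such a construction. Demand curves with an equal-revenue segment are familiar from their work and from Roesler and Szentes (2017). More recently, van Eck et al. (2026) solve the mean-variance problem for every finite menu size. We know of no earlier study of how often higher moments are worthless.

Whether the guarantee converges to the Bayesian revenue is asked by Carrasco et al. (2018), and Giannakopoulos et al. (2023) raise the same question for approximation ratios. Cristi et al. (2026) construct families of distributions that share all moments and on which no random price secures a given fraction of the optimum. They thus show that the loss can be almost total. Proposition 6 says nothing about the size of the loss, but it identifies exactly which atomless distributions suffer one.

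Our tools come from the Markov–Krein theory of moment problems; see Karlin and Studden (1966) and Krein and Nudelman (1977). The index of a distribution, the counting of sign changes, the interlacing of atoms and the idea of mass at infinity are all classical there, for extremal distributions with finite support. Denuit et al. (1998) develop the associated stochastic orders. We adapt these ideas to distributions with a cap on revenue, where the cap itself changes with $N$. The limit laws then use standard facts on orthogonal polynomials, collected in Appendix A.

## 2 Basic definitions

A seller offers one good to a risk neutral buyer with valuation $\theta\ge0$. For a distribution $H$ on $[0,\infty)$, we write
$$\mu_i(H)=\int\theta^i\,dH,\qquad G_H(\theta)=H([\theta,\infty)),\qquad V(H)=\sup_{\theta\ge0}\theta G_H(\theta)$$
for its moments, its demand curve and its Bayesian revenue. The maximizers of $\theta G_H(\theta)$ are the *monopoly prices* of $H$. They form a closed set, because $\theta G_H(\theta)$ is upper semi-continuous.

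The true distribution is $F$. The following assumption is maintained throughout.

**Assumption 1.** $F$ has no atoms, and $k_i=\mu_i(F)$ is finite for every $i$.

A seller who has learned $N$ moments considers the set
$$\mathcal F_N=\{H:\ \mu_i(H)=k_i\text{ for }i<N,\ \ \mu_N(H)\le k_N\}.$$
These sets decrease with $N$. Subsection 5.2 shows that nothing depends on the last condition being an inequality.

A mechanism can be identified with a distribution $q$ over prices, under which type $\theta$ pays $t(\theta)=\int_{[0,\theta]}\tau\,dq(\tau)$. The seller's revenue guarantee is
$$R_N=\sup_q\ \inf_{H\in\mathcal F_N}\int t\,dH .$$
It is non-decreasing in $N$, and $R_1=0$.

**Definition 1.** An order $N\ge2$ is *valuable* if $R_N>R_{N-1}$ and *worthless* otherwise.

If $N$ is worthless, any mechanism that was optimal with $N-1$ moments remains optimal.

We rely on the following result. Its regularity hypothesis holds here because $F$ has infinite support, so that its Hankel determinants are positive.

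**Fact 1** (Carrasco et al. (2018), Lemmas 1 and 6, Propositions 2 and 3). *Let $N\ge2$. Then $R_N=\min_{H\in\mathcal F_N}V(H)>0$. There are an optimal price distribution $q_N$ with bounded support and a polynomial $P_N$ of degree at most $N$ such that the transfer function of $q_N$ satisfies*
$$t_N(\theta)=\max\Big\{0,\ \max_{0\le\tau\le\theta}P_N(\tau)\Big\},\qquad\text{and}\qquad\int P_N\,dF=R_N .$$

We call a minimizer of $V$ on $\mathcal F_N$ a *worst-case distribution*. These are Nature's equilibrium strategies in its game against the seller.

## 3 Uniqueness of the worst-case distribution

We begin with the shape of Nature's distribution.

**Definition 2.** A distribution $H$ is a *capped staircase* if it has finitely many positive atoms $b_1<\dots<b_m$, with $m\ge1$, has no mass above $b_m$, and satisfies
$$G_H(\theta)=\min\Big\{c_j,\ \frac{V(H)}{\theta}\Big\}\quad\text{for }\theta\in(b_{j-1},b_j],\ j=1,\dots,m,$$
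where $b_0=0$ and $c_j=H((b_{j-1},\infty))$. Its *index* is $2m+1$ if it has an atom at zero, and $2m$ otherwise.

The index is the number of free parameters. Two properties follow directly from the definition:

- Revenue is non-decreasing on each step, so at least one $b_j$ is a monopoly price.
- Outside its set of monopoly prices, $H$ is purely atomic.

The first lemma compares a capped staircase with any distribution that yields no more revenue.

**Lemma 1.** *(Comparison) Let $H$ be a capped staircase of index $n$. Let $H'\ne H$ satisfy $V(H')\le V(H)$ and $\mu_n(H')<\infty$, and put $\Delta=G_{H'}-G_H$.*

**(i)** *There is a polynomial $Q$ of degree at most $n-1$ such that $Q\Delta$ is non-negative almost everywhere and does not vanish almost everywhere.*

**(ii)** *Suppose that $\mu_i(H')=\mu_i(H)$ for $i\le n-2$ and $\mu_{n-1}(H')\le\mu_{n-1}(H)$. Then $H'$ has mass in each interval $(b_{j-1},b_j)$ with $2\le j\le m$. It also has mass in $(0,b_1)$ if $n$ is odd, and in $[0,b_1)$ if $n$ is even.*

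**(iii)** *If $\mu_i(H')=\mu_i(H)$ for all $i\le n-1$, then in addition $H'$ has mass above $b_m$, and $\mu_n(H')>\mu_n(H)$.*

The idea is that $G_{H'}$ can never exceed the hyperbola, and can cross each flat piece only from above. This limits the number of sign changes of $\Delta$, while the moment conditions force nearly all of the possible changes to occur. Proofs not given in the text are in Appendix B.

**Proposition 1.** *For every $N\ge2$ there is exactly one worst-case distribution $F_N$. It is a capped staircase of index at most $N$. Moreover:*

**(i)** *$N$ is valuable if and only if $F_N$ has index $N$. In that case $F_N$ is the only capped staircase of index $N$ with moments $k_1,\dots,k_N$.*

**(ii)** *If $N$ is worthless, then $F_N=F_{N-1}$.*

**(iii)** *If $\mu_N(F_N)<k_N$, then $N$ is worthless and $N+1$ is valuable.*

Proposition 1 describes Nature's distribution recursively. If $F_{N-1}$ belongs to $\mathcal F_N$, Nature keeps it. Otherwise Nature solves $N$ moment equations in $N$ parameters, and these have exactly one admissible solution. By the definition of the index, a valuable odd moment comes with an atom at zero and a valuable even moment comes without one.

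**Definition 3.** An order $N\ge2$ is *slack* if $\mu_N(F_N)<k_N$.

A worthless order that is not slack requires the exact coincidence $\mu_N(F_{N-1})=k_N$. We write $S_N$ for the number of slack orders and $W_N$ for the number of worthless orders in $\{2,\dots,N-1\}$. Order 2 is valuable, and every slack order is followed by a valuable one. Hence
$$S_N\le W_N\le N-2-S_N.\tag{1}$$

Let $\mathcal P_N$ be the set of monopoly prices of $F_N$. It contains the support of every optimal price distribution. Any $\theta\in\mathcal P_N$ satisfies $R_2\le\theta G_{F_N}(\theta)\le\min\{\theta,k_2/\theta\}$, so
$$\mathcal P_N\subset[R_2,\ k_2/R_2]\quad\text{for every }N\ge2.\tag{2}$$

## 4 Counting slack moments

Here is the intuition for the count. When the $N$-th moment is slack, Nature could make up the shortfall at almost no cost, by placing a tiny mass very far away. Once the next moment is imposed, that mass has to come in to a finite location, where it becomes a new atom. So each slack moment supplies one atom above the seller's prices. The next lemma makes this precise and shows that such atoms have no other source.

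Fix $0<A\le B$. Let $y_N$, $w_N$ and $u_N$ be the numbers of atoms of $F_N$ in $(0,A)$, $[A,\infty)$ and $(B,\infty)$, respectively. Let $\sigma_N=1$ if $N$ is slack and $\sigma_N=0$ otherwise.

**Lemma 2.** *(One step) If $N\ge2$ and $\mathcal P_N\cup\mathcal P_{N+1}\subset[A,B]$, then*
$$u_{N+1}-u_N\ \le\ \sigma_N\ \le\ w_{N+1}-w_N .$$
*Moreover, $y_{N+1}\le y_N$ unless $F_N$ has odd index and $F_{N+1}$ has even index.*

It remains to locate Nature's atoms. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $F$. For an interval $I$, let $Z_N I$ be the number of zeros of $p_{\lfloor N/2\rfloor}$ in $I$. These zeros are the nodes of the $\lfloor N/2\rfloor$-point Gauss rule for $F$.

**Lemma 3.** *(Atoms and nodes) If $N\ge2$ and $\mathcal P_N\subset[A,B]$, then $u_N\ge Z_N(B,\infty)$ and $w_N\le Z_N[A,\infty)+1$.*

The two lemmas give our central result.

**Proposition 2.** *Let $2\le L\le N$, and suppose that $\mathcal P_n\subset[A,B]$ for $n=L,\dots,N$. Then, with $C=\lfloor L/2\rfloor-1$,*
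$$Z_N(B,\infty)-C\ \le\ S_N\ \le\ Z_N[A,\infty)+C .$$

*Proof.* Summing Lemma 2 over the orders $L,\dots,N-1$ gives
$$u_N-u_L\le S_N-S_L\le w_N-w_L .$$
The distribution $F_L$ has at most $\lfloor L/2\rfloor$ positive atoms, and one of them lies in $[A,B]$. Thus $u_L\le C$ and $w_L\ge1$. Order 2 is not slack and no two slack orders are adjacent, so $0\le S_L\le C$. Now apply Lemma 3. □

For $L=2$ there is no error term, and by (2) a single interval $[A,B]$ works for all $N$. A larger $L$ lets us discard the early orders and use a narrower interval.

### 4.1 Bounded support

When $F$ has bounded support and a unique monopoly price, the sets $\mathcal P_N$ shrink to that price. If $F$ also has a positive density, the Gauss nodes follow the arcsine distribution.

**Proposition 3.** *(Arcsine law) Suppose that $F$ has a density that is positive almost everywhere on $[a,b]$ and zero elsewhere, and that $F$ has a unique monopoly price $p$. Then*
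$$\lim_{N\to\infty}\frac{S_N}{N}=\frac1\pi\arccos\sqrt{\frac{p-a}{b-a}} .$$

The frequency is always positive. It equals one half when a Bayesian seller would serve the whole market, and it falls towards zero as the monopoly price approaches the top of the support. No other feature of the density matters.

The formula can also be inverted. Consider an observer who knows $a$ and $b$ and is told only which moments are slack. If their frequency is $\varphi$, he can recover the monopoly price as $p=a+(b-a)\cos^2(\pi\varphi)$.

### 4.2 Unbounded support

When the density is positive on a half-line, only a vanishing share of the Gauss nodes remains in any bounded interval. The frequency then takes its largest possible value.

**Proposition 4.** *Suppose that $F$ has a density that is positive almost everywhere on some half-line $(\theta_0,\infty)$. Then*
$$\lim_{N\to\infty}\frac{S_N}{N}=\lim_{N\to\infty}\frac{W_N}{N}=\frac12 .$$

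This result needs no unique monopoly price, and it does not require that the moments determine $F$. It covers all exponential, gamma, Weibull and lognormal distributions.

### 4.3 Slack vs. worthless moments

Proposition 3 counts slack orders, so in general it gives only a lower bound on the frequency of worthless ones. For many familiar distributions, however, the knife-edge case can be excluded at every order.

**Proposition 5.** *If every $k_i$ is an algebraic number, then every worthless order is slack. In particular $W_N=S_N$, and no two consecutive orders are worthless.*

The reason is arithmetic. On an equal-revenue segment every moment is an algebraic function of the parameters except the mean, which involves a logarithm. If a staircase matched one moment more than it has parameters, we could solve for the parameters without using the mean. The mean would then be transcendental.

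**Two examples.** The uniform distribution on $[0,1]$ has rational moments and monopoly price $1/2$. The exponential distribution with mean one has integer moments and monopoly price $1$.

**Corollary 1.** *For the uniform distribution on $[0,1]$, $W_N/N\to1/4$. For the exponential distribution with mean one,*
$$W_N=\frac N2-(1+o(1))\frac{\sqrt{2N}}{\pi}.$$

## 5 Discussion

### 5.1 Convergence to the Bayesian revenue

We call $F$ *determinate* if no other distribution on $[0,\infty)$ has the same moments of all orders, and *indeterminate* otherwise. The following result links this classical property to the seller's revenue and to the pattern of worthless moments.

**Proposition 6.**

**(i)** *$R_N\to V(F)$ if and only if $F$ is determinate.*

**(ii)** *If $F$ is indeterminate, then from some order on, slack and valuable orders alternate.*

**(iii)** *If $F$ is determinate and zero belongs to its support, then infinitely many odd orders and infinitely many even orders are valuable.*

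The "if" direction of (i) is a routine use of the method of moments. The converse requires an argument, because $F$ might conceivably be the least profitable of the distributions that share its moments. We rule this out by showing that the seller's polynomials $P_N$ converge, along a subsequence, to an entire function. Convergence of revenue would force this function to be constant, which is impossible.

Every lognormal distribution is indeterminate (Heyde (1963)). A seller facing lognormal demand therefore eventually gains nothing from the moments of one parity, and his guarantee stays bounded away from the Bayesian revenue.

### 5.2 Exact moments vs. upper bounds

A slack moment remains worthless if the seller is told that it holds with equality. To see this, let $N$ be slack and fix $\varepsilon\in(0,1)$. Raising $k_N$ keeps the Hankel determinants positive. So there is a distribution $H$ with moments $k_1,\dots,k_{N-1}$ and
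$$\mu_N(H)=k_N+\frac{1-\varepsilon}{\varepsilon}\big(k_N-\mu_N(F_N)\big).$$
The mixture $(1-\varepsilon)F_N+\varepsilon H$ has exactly the moments $k_1,\dots,k_N$. Since $V(H)\le k_1$, no mechanism earns more than $(1-\varepsilon)R_N+\varepsilon k_1$ against it. Letting $\varepsilon\to0$ shows that the guarantee is still $R_N$. If $N$ is not slack, $F_N$ itself satisfies the equality and the same conclusion holds.

## 6 Conclusion

We have followed a maxmin seller as he learns the moments of an atomless distribution one by one. Each slack moment adds an atom to Nature's distribution above the seller's prices, and these atoms can be counted by Gauss nodes. For positive densities on a bounded interval with a unique monopoly price, this gives an arcsine law. For densities that are positive on a half-line, it shows that half of the moments are worthless.

Our results count the worthless orders but do not list them. It would be interesting to know the exact sequence, even for the uniform distribution. We also do not know whether knife-edge orders can have positive frequency under the hypotheses of Proposition 3 when the moments are not algebraic.

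## Appendix A

### Classical results

We use the following facts.

**(A1)** *Gauss quadrature* (Szegő (1975), §§3.3–3.4). The zeros $x_1,\dots,x_s$ of $p_s$ are distinct and positive. For every polynomial $Q$ of degree at most $2s-1$,
$$\int Q\,dF=\sum_{i=1}^s\omega_iQ(x_i),\qquad\text{where}\quad\omega_i=\Big(\sum_{l<s}p_l(x_i)^2\Big)^{-1}.$$

**(A2)** *Distribution of zeros* (Erdős and Turán (1940)). Suppose $F$ has a density that is positive almost everywhere on $[a,b]$ and zero elsewhere. Then the empirical distribution of the zeros of $p_s$ converges weakly to the arcsine distribution on $[a,b]$. That distribution gives mass $\frac2\pi\arccos\sqrt{(x-a)/(b-a)}$ to $[x,b]$.

**(A3)** *Laguerre zeros* (Szegő (1975), §8.9). For the exponential distribution with mean one and fixed $x>0$, the polynomial $p_s$ has $\frac2\pi\sqrt{sx}+O(1)$ zeros in $[0,x]$.

**(A4)** *Remez inequality* (Borwein and Erdélyi (1995), §5.1). Let $Y$ be a polynomial of degree at most $s$, and let $E$ be a subset of a compact interval $I$ with Lebesgue measure $|E|>0$. Then $\max_I|Y|\le(4|I|/|E|)^s\sup_E|Y|$.

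**(A5)** *Indeterminate measures* (Akhiezer (1965), Chapters 1–2). Suppose a finite positive measure $\nu$ has the same moments as a different positive measure on the line. Let $K_\nu(z)$ be the sum of the squared moduli of its orthonormal polynomials at $z$. Then $K_\nu$ is bounded on compact subsets of $\mathbb C$. By Cauchy–Schwarz, $|U(z)|^2\le K_\nu(z)\int U^2d\nu$ for every real polynomial $U$.

**(A6)** *Tarski's transfer principle* (Bochnak et al. (1998)). A non-empty semialgebraic set defined by polynomials with real algebraic coefficients contains a point with algebraic coordinates.

**(A7)** *Hermite–Lindemann theorem* (Baker (1975)). If $x>0$ and $\ln x$ are both algebraic, then $x=1$.

### Convergence of prices

**Lemma 4.** *If $F$ is determinate, then $F_N\to F$ weakly and $R_N\to V(F)$. Moreover, every neighborhood of the set of monopoly prices of $F$ contains $\mathcal P_N$ for all large $N$.*

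*Proof.* We have $\mu_i(F_N)=k_i$ whenever $N>i$. So the sequence is tight, and by uniform integrability every weak limit has moments $k_1,k_2,\dots$. Hence $F_N\to F$.

Since $F$ is atomless, $G_{F_N}\to G_F$ uniformly. Both $\theta G_{F_N}(\theta)$ and $\theta G_F(\theta)$ are at most $k_2/\theta$, so the revenue curves also converge uniformly on $[0,\infty)$. The limit curve is continuous and vanishes at infinity. The claims on maxima and maximizers follow. □

## Appendix B - proofs

**Proof of Lemma 1.** Put $r=V(H)$. Since $G_{H'}(\theta)\le r/\theta$, on the step $(b_{j-1},b_j]$ we have $\Delta(\theta)>0$ if and only if $G_{H'}(\theta)>c_j$. As $G_{H'}$ is non-increasing, the step splits into an initial interval on which $\Delta>0$ and a final interval on which $\Delta\le0$. Either may be empty.

If $n$ is even, then $c_1=1$, so the initial interval of the first step is empty and we omit it. On $(b_m,\infty)$ we have $\Delta\ge0$. We obtain a partition of $(0,\infty)$ into consecutive intervals $J_1,\dots,J_n$, with $J_n=(b_m,\infty)$ and
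$$(-1)^{n-i}\Delta\ge0\quad\text{on }J_i.$$

Call $J_i$ *active* if $\Delta$ does not vanish almost everywhere on it. Some interval is active, because demand curves are left-continuous and $H'\ne H$. Let $d\le n-1$ be the number of sign changes along the active intervals, and let $\eta\in\{-1,1\}$ be the sign of the last one. Choose a point separating each pair of successive active intervals of opposite signs, and let $Q_0$ be the monic polynomial of degree $d$ with these roots. Then $\eta Q_0\Delta\ge0$ almost everywhere and
$$\eta\int_0^\infty Q_0\Delta\,d\theta>0.\tag{3}$$
This proves (i).

For the other parts we use the identity
$$\mu_i(H')-\mu_i(H)=i\int_0^\infty\theta^{i-1}\Delta\,d\theta.\tag{4}$$
Under the hypotheses of (ii), (3) and (4) imply $d\ge n-2$. There are two cases.

- If $d=n-1$, all $n$ intervals are active.
- If $d=n-2$, the integral in (3) equals $(\mu_{n-1}(H')-\mu_{n-1}(H))/(n-1)\le0$. It must then be strictly negative, with $\eta=-1$. So $J_n$ is inactive, and the $n-2$ sign changes occur among $J_1,\dots,J_{n-1}$.

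In both cases $J_1,\dots,J_{n-1}$ are active.

Consider a step that consists of two active intervals. It contains points $\theta<\theta'$ with
$$G_{H'}(\theta)>c_j\ge G_H(\theta')>G_{H'}(\theta').$$
Hence $H'$ has mass in $[\theta,\theta')\subset(b_{j-1},b_j)$. This covers every step except the first when $n$ is even. In that case $J_1=(0,b_1]$ is active, so $G_{H'}(\theta)<1$ for some $\theta\le b_1$, and $H'$ has mass in $[0,b_1)$. This proves (ii).

Under the hypotheses of (iii), the case $d=n-2$ is impossible. So $J_n$ is active, which means that $H'$ has mass above $b_m$. Also $\eta=1$, and (3) and (4) give $\mu_n(H')>\mu_n(H)$. □

**Proof of Proposition 1.** Let $H$ be any worst-case distribution. Write $r,q,t,P$ for $R_N,q_N,t_N,P_N$.

*Step 1: equilibrium conditions.* We have
$$r\le\int t\,dH=\int\theta G_H(\theta)\,dq(\theta)\le V(H)=r.$$
So the support of $q$ consists of monopoly prices of $H$. These are at least $r$, and therefore $t=0$ on $[0,r)$.

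Since $P(0)\le t(0)=0$ and $\int P\,dF>0$, the polynomial $P$ is not constant. It is bounded above on $[0,\infty)$, so its leading coefficient is negative. Let $\lambda_N\le0$ be its coefficient of $\theta^N$. Then
$$r=\int t\,dH\ \ge\ \int P\,dH=r+\lambda_N\big(\mu_N(H)-k_N\big)\ \ge\ r .$$
It follows that $H$ is concentrated on $\Gamma=\{\theta\ge0:P(\theta)=t(\theta)\}$, and that
$$\mu_i(H)=k_i\quad\text{for all }i\le\deg P.\tag{5}$$

*Step 2: $H$ is a capped staircase.* The set $\Gamma$ is compact and has finitely many components. Its intersection with $[0,r)$ is finite. Let $[a_1,b_1],\dots,[a_m,b_m]$ be its components in $(0,\infty)$, in increasing order and possibly degenerate. Put $b_0=0$.

If $a_j<b_j$, then $t=P$ is strictly increasing on $[a_j,b_j]$. This interval then lies in the support of $q$, and $G_H(\theta)=r/\theta$ on it. On $(b_{j-1},a_j]$ the function $G_H$ equals the constant $c_j=H((b_{j-1},\infty))$, and $c_j\le r/a_j$. Hence $G_H=\min\{c_j,r/\theta\}$ on $(b_{j-1},b_j]$, and $G_H=0$ above $b_m$.

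If some $b_j$ with $j<m$ is not an atom, then $c_{j+1}=\min\{c_j,r/b_j\}$ and the two adjacent steps merge into one. If $b_m$ is not an atom, the last step carries no mass and can be dropped. So $H$ is a capped staircase whose positive atoms are among $b_1,\dots,b_m$.

*Step 3: the index.* Each $b_j$ is a local maximum of $P$. Indeed, $P\le P(b_j)$ to its left, and if $P$ increased just to its right, the component would extend further. Between two local maxima there is a local minimum, so $P'$ has at least $2m-1$ positive zeros.

If $H$ has an atom at zero, then $P(0)=0$. Moreover, $P<0$ just to the right of zero, while $P(b_1)\ge0$. This gives one more zero of $P'$, in $(0,b_1)$.

In either case the index $n$ of $H$ satisfies $n\le\deg P\le N$. By (5), $\mu_i(H)=k_i$ for $i\le n$.

*Step 4: conclusion.* By Lemma 1(iii), a capped staircase of index $n$ with moments $k_1,\dots,k_n$ is the unique minimizer of $V$ on $\mathcal F_n$. So $H$ is the unique minimizer on $\mathcal F_j$ for every $j$ with $n\le j\le N$. In particular $F_N$ is unique.

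If $n<N$, then $F_N=F_{N-1}$ and $N$ is worthless. Conversely, suppose $N$ is worthless. Then $N\ge3$, because $R_2>0=R_1$, and $F_N$ minimizes $V$ on $\mathcal F_{N-1}$. Hence $F_N=F_{N-1}$, whose index is less than $N$. This proves (i) and (ii).

Finally, suppose $\mu_N(F_N)<k_N$. Then $n<N$ by Step 3, so $N$ is worthless. Also $F_N\notin\mathcal F_{N+1}$, so $F_{N+1}\ne F_N$, and $N+1$ is valuable by (ii). □

**Proof of Lemma 2.** If $N+1$ is worthless, then $F_{N+1}=F_N$ and $\sigma_N=0$ by Proposition 1, and there is nothing to prove.

Suppose $N+1$ is valuable. Put $H=F_{N+1}$, $H'=F_N$ and $n=N+1$. The hypotheses of Lemma 1(ii) hold, and those of Lemma 1(iii) hold if $\sigma_N=0$. Outside $[A,B]$ the distribution $H'$ is purely atomic.

*Atoms above $B$.* Suppose $u_{N+1}\ge1$. Between any two successive atoms of $H$ in $(B,\infty)$ there is an atom of $H'$. If $\sigma_N=0$, there is another above the last atom of $H$. Thus $u_N\ge u_{N+1}-\sigma_N$. This is also true if $u_{N+1}=0$.

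*Atoms below $A$.* Let $e=1$ if $H$ has an atom at zero and $e=0$ otherwise, and define $e'$ likewise for $H'$. Put $\delta=1$ if $(e,e')=(0,1)$ and $\delta=0$ otherwise.

Suppose $y_{N+1}\ge1$. Between any two successive atoms of $H$ in $(0,A)$ there is an atom of $H'$. By Lemma 1(ii) there is another in $(0,b_1)$, unless $\delta=1$. Hence
$$y_{N+1}\le y_N+\delta,\tag{6}$$
which is also true if $y_{N+1}=0$. This proves the last claim of the lemma.

*Atoms in $[A,\infty)$.* Let $m$ and $m'$ be the numbers of positive atoms of $H$ and $H'$. By Proposition 1, $2m+e=N+1$ and $2m'+e'\le N-\sigma_N$. Therefore
$$2(m-m')\ge1+\sigma_N+e'-e .$$
The right side equals $2+\sigma_N$ if $\delta=1$, and is at least $\sigma_N$ if $\delta=0$. Since $m-m'$ is an integer and $\sigma_N\in\{0,1\}$, we get $m-m'\ge\sigma_N+\delta$. Together with (6),
$$w_{N+1}-w_N=(m-m')-(y_{N+1}-y_N)\ge\sigma_N.\qquad\square$$

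**Proof of Lemma 3.** Let $s=\lfloor N/2\rfloor$. Since $2s-1\le N-1$, the distributions $F_N$ and $F$ and the $s$-point Gauss rule assign the same integral to every polynomial of degree at most $2s-1$.

Suppose $u_N<Z_N(B,\infty)$. Then there is a non-zero polynomial $Q$ of degree at most $s-1$ that vanishes at the atoms of $F_N$ in $(B,\infty)$ and at the nodes in $[0,B]$. As $F_N$ is purely atomic above $B$,
$$\int(\theta-B)Q^2\,dF_N\le0.$$
But $Q$ cannot vanish at all $s$ nodes, so the Gauss rule gives this integral a strictly positive value. This contradiction proves the first claim.

The same argument with $(A-\theta)Q^2$ shows that $F_N$ has at least $Z_N[0,A)$ atoms in $[0,A)$. It has at most $s+1$ atoms in total. Hence $w_N\le s+1-Z_N[0,A)=Z_N[A,\infty)+1$. □

**Proof of Proposition 3.** A distribution with bounded support is determinate. Fix $\varepsilon\in(0,p)$. By Lemma 4 there is an $L$ such that $\mathcal P_n\subset[p-\varepsilon,p+\varepsilon]$ for all $n\ge L$. Let $\alpha$ be the arcsine distribution on $[a,b]$, which has no atoms. Proposition 2 and (A2) give
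$$\tfrac12\,\alpha\big((p+\varepsilon,\infty)\big)\le\liminf_N\frac{S_N}N\le\limsup_N\frac{S_N}N\le\tfrac12\,\alpha\big([p-\varepsilon,\infty)\big).$$
Now let $\varepsilon\to0$. □

**Proof of Proposition 4.** Put $A=R_2$, $B=k_2/R_2$, $s=\lfloor N/2\rfloor$ and $j=Z_N[0,B]$. By (2) and Proposition 2 with $L=2$, we have $s-j\le S_N\le s$. In view of (1), it suffices to show that $j/s\to0$.

We may assume $j\ge1$. Define
$$Y(\theta)=\prod_{x_i>B}\Big(1-\frac\theta{x_i}\Big),\qquad Q(\theta)=\Big(\frac\theta B\Big)^{j-1}Y(\theta),$$
where the product runs over the Gauss nodes above $B$. The polynomial $Q$ has degree $s-1$ and vanishes at these nodes. So (A1) gives $\int(\theta-B)Q^2dF\le0$. Since $|Q|\le1$ on $[0,B]$, it follows that $\int_{(B,\infty)}(\theta-B)Q^2dF\le B$. Thus, for any fixed $M\ge\max\{2B,\theta_0\}$,
$$\int_{[M,2M]}Q^2\,dF\le1.\tag{7}$$

Apply (A4) on $I=[0,2M]$. Since $Y(0)=1$, every set $E\subset I$ with $|E|\ge M/2$ satisfies $\sup_E|Y|\ge16^{-s}$. Hence $|Y|>17^{-s}$ on a subset of $[M,2M]$ of Lebesgue measure at least $M/2$.

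The density is positive almost everywhere on $[M,2M]$. So all such subsets have $F$-mass at least some $\gamma>0$ that depends only on $M$ and $F$. By (7),
$$\gamma\,(M/B)^{2j-2}\,17^{-2s}\le1 .$$
Therefore $\limsup j/s\le\ln17/\ln(M/B)$. Letting $M\to\infty$ completes the proof. □

**Proof of Proposition 5.** Suppose that $N$ is worthless but not slack. Then $H=F_N$ has index $n<N$, and $\mu_i(H)=k_i$ for all $i\le n+1$.

Let $m=\lfloor n/2\rfloor$. The capped staircases of index $n$ correspond one-to-one to the vectors $(r,b_1,\dots,b_m,c_1,\dots,c_m)$ of positive numbers that satisfy
$$b_1<\dots<b_m,\qquad c_{j+1}<\min\{c_j,r/b_j\}\ \ (j<m),\qquad\max_jc_jb_j\ge r,$$
with $c_1=1$ if $n$ is even and $c_1<1$ if $n$ is odd. Here $r$ is the Bayesian revenue. Writing $a_j=\min\{b_j,r/c_j\}$, the moments are
$$\mu_1=\sum_jc_j(a_j-b_{j-1})+r\ln\prod_j\frac{b_j}{a_j},$$
$$\mu_i=\sum_jc_j\big(a_j^i-b_{j-1}^i\big)+\frac{i\,r}{i-1}\sum_j\big(b_j^{i-1}-a_j^{i-1}\big),\qquad i\ge2 .$$
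So the parameter vectors with $\mu_i=k_i$ for $i=2,\dots,n+1$ form a semialgebraic set defined over the algebraic numbers. This set contains the parameters of $H$.

It contains no other point. Indeed, suppose two distinct staircases of index $n$ shared these moments. Lemma 1(i), with the staircase of larger revenue in the role of $H$, gives a polynomial $Q$ of degree at most $n-1$ with $\int\theta Q\Delta\,d\theta>0$. But by (4) this integral is zero.

By (A6), the parameters of $H$ are therefore algebraic. The equation $\mu_1(H)=k_1$ shows that $\ln\prod_j(b_j/a_j)$ is algebraic too. By (A7) the product equals one, so $a_j=b_j$ for every $j$, and $H$ is purely atomic.

The polynomial $\theta^{\,n-2m}\prod_j(\theta-b_j)^2$ has degree $n$, is non-negative on $[0,\infty)$, and vanishes on the support of $H$. Its integral under $F$ is thus zero, which is impossible because $F$ is atomless.

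So every worthless order is slack. The last claim follows from Proposition 1(iii). □

**Proof of Corollary 1.** In both examples $W_N=S_N$ by Proposition 5. The uniform case follows from Proposition 3.

The exponential distribution is determinate, and its unique monopoly price is $1$. By Lemma 4 and Proposition 2, for each $\varepsilon\in(0,1)$,
$$Z_N[0,1-\varepsilon)-O(1)\le\frac N2-S_N\le Z_N[0,1+\varepsilon]+O(1).$$
By (A3), $Z_N[0,x]=\sqrt{2Nx}/\pi+O(1)$. Divide by $\sqrt N$, and let first $N\to\infty$ and then $\varepsilon\to0$. □

**Proof of Proposition 6.** Throughout, $A=R_2$ and $B=k_2/R_2$, so that $\mathcal P_N\subset[A,B]$ for all $N\ge2$.

*Part (i).* If $F$ is determinate, Lemma 4 gives convergence. Suppose that $F$ is indeterminate, and let $F'\ne F$ be a distribution on $[0,\infty)$ with the same moments. The measures $\theta\,dF$ and $\theta\,dF'$ are also distinct and have the same moments. So (A5) applies both to $F$ and to $\nu=\theta\,dF$.

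The support of $q_N$ lies in $[A,B]$. Hence $t_N$ equals a constant $T_N\in[R_2,B]$ on $[B,\infty)$, and $P_N\le t_N\le B$ on $[0,\infty)$.

Any polynomial that is non-negative on $[0,\infty)$ is a finite sum of terms of the form $U^2$ and $\theta U^2$, with $U$ a real polynomial. This is seen by factoring it. Apply this to $B-P_N$. The integrals of the terms under $F$ are non-negative and add up to $B-R_N\le B$. So (A5) gives
$$|B-P_N(z)|\le B\big(K_F(z)+|z|K_\nu(z)\big)\qquad\text{for all }z\in\mathbb C .$$
By Montel's theorem, along a subsequence $P_N$ converges locally uniformly to an entire function $P$, and $T_N\to T\ge R_2>0$. Since $P_N(0)\le0$, we have $P(0)\le0$.

Now suppose that $R_N\to V(F)$. As $t_N\ge P_N$ and $\int t_N\,dF\le V(F)$,
$$0\le\int_{(B,\infty)}(T_N-P_N)\,dF\le\int(t_N-P_N)\,dF\le V(F)-R_N\to0 .$$
By Fatou's lemma, $P=T$ at $F$-almost every point of $(B,\infty)$.

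An indeterminate distribution has unbounded support, so $F((B,\infty))>0$. Since $F$ is atomless, $P=T$ on an uncountable set, and therefore everywhere. This contradicts $P(0)\le0<T$.

*Part (ii).* By (A5), $K=\sup_{[0,B]}K_F$ is finite. By (A1), each Gauss node in $[0,B]$ has weight at least $1/K$, and the weights sum to one. Hence $Z_N[0,B]\le K$, and Proposition 2 with $L=2$ gives
$$S_N\ge\lfloor N/2\rfloor-K .$$
So there are infinitely many slack orders $n_1<n_2<\cdots$. Since $S_{n_j}=j-1$, the sequence $n_j-2j$ is bounded above. It is also non-decreasing, because slack orders are never adjacent. Thus $n_{j+1}=n_j+2$ for all large $j$. Each $n_j+1$ is valuable by Proposition 1(iii).

*Part (iii).* Suppose that all sufficiently large valuable orders have the same parity. By Proposition 1, the index of $F_N$ is the largest valuable order not exceeding $N$, so its parity is eventually constant. By Lemma 2, $y_N$ is then eventually non-increasing, and hence bounded.

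Thus $F_N$ has a bounded number of support points in $(0,A)$. By Lemma 4, $F_N\to F$ weakly, so $F$ has finitely many support points in $(0,A)$. This is impossible, because $F$ is atomless and has zero in its support. □
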